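# Encryption and Erasures Make Team Communication and Control against an Adversary NEXP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite-horizon game of Kartik, Sudhakara, Jain and Nayyar, in which two agents choose when to exchange their states over an erasure channel while a less informed adversary listens. Each delivered bit reaches the adversary through a fixed noisy channel. The game, including its alphabets, is given by explicit tables. We determine the complexity of approximating the min-max value to inverse-polynomial additive accuracy. If the adversary's channel leaves any uncertainty at all, the problem is NEXP-complete, even for telling a value near 0 from a value near 1. If it leaves none, or if there are no erasures, the problem is PSPACE-complete. We also show that the proposed reduction of the message history to the last delivered message fails. Under perfect encryption, a near-optimal team may have to retain all but a constant number of $n$ exchanged bits.

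## I. Introduction

Agents in a decentralized system accumulate information over time, and the design of their strategies is tractable only if most of it can be discarded. When private information can be reduced to a small variable, the common information approach gives a dynamic program over beliefs of small dimension. It is therefore important to know when such a reduction is impossible.

Kartik, Sudhakara, Jain and Nayyar [1] give two reductions for a team that communicates in the presence of an adversary. The first lets each agent discard its past states and actions. Without encryption, this leaves only the current state. With encryption, it leaves the whole message history as well. The second reduction [1, Proposition 2] asserts that the last delivered message can replace this history.

In this paper, we show that the second reduction is false and that, in general, almost none of the message history can be discarded (Theorem 2). Our main result shows that the obstacle is also computational (Theorem 1). Approximating the min-max value is NEXP-complete when secrecy and erasures are both allowed, and PSPACE-complete when either is removed. Hence, unless PSPACE = NEXP, no dynamic program that runs in polynomial space solves the encrypted game, whatever information state it uses. The hard instances have polynomially large alphabets, and their channel erases every message after an initial phase.

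The source of the hardness is that old messages form a secret key of limited length. We give the team just enough key to choose the random string of a multi-prover proof system, so that almost none is left for randomizing the answers. An answer that depends on more than its own question then reveals key. Failed transmission attempts expose one question and its answer, and the adversary profits by betting on the random string. The team is thus forced to behave like several isolated provers.

*a) Related Works:* The model of [1] extends the team problem in [2], and its dynamic program comes from [3]. Finite-horizon POMDPs are PSPACE-complete [4]. Decentralized POMDPs are NEXP-complete [5], also with communication [6], and competition between teams is harder still [7]. Models with independence assumptions are classified in [8], [9]. The lower bound of [5] uses agents who must remember correlated private histories, which the first reduction of [1] rules out. In our hard instances one agent has no private state at all, and both agents know everything the adversary knows.

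For team games given by explicit trees, hardness results appear in [10], [11]. In the main setting of [11], private channels make the problem easier, whereas here they make it harder. The view of secret correlation as an exhaustible resource is well established [12], [13], and it underlies Theorem 2.

We borrow several tools: private fingerprints for checking a repeated string [14], proportional betting [15], $k$-prover systems in which no two provers can be consistent [16], parallel repetition to absorb spare bits [17], and sparsification of strategies by sampling [18]. To our knowledge, the classification and the use of a scarce key to isolate provers are new.

*b) Notation:* Subscripts index time, and $t^+$ is the instant just after communication at time $t$. Logarithms are binary. For a distribution $\mu$ on strings, expressions such as $\mu(q)$ and $\mu(a\mid q)$ denote marginal and conditional probabilities of substrings.

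## II. Problem Formulation

We recall the model of [1]. There is a public global state $X^0_t$, and agent $i\in\{1,2\}$ privately observes a local state $X^i_t$. Write $X_t=(X^1_t,X^2_t)$. The initial states are independent, and the states evolve with independent noises according to

$$X^0_{t+1}\sim P^0_t(\cdot\mid X^0_t,U^a_t),\qquad X^i_{t+1}\sim P^i_t(\cdot\mid X^0_t,X^i_t,U^i_t).$$

At time $t$, each agent first chooses $M^i_t\in\{0,1\}$. There is an *attempt* if $M_t=(M^1_t,M^2_t)\ne(0,0)$, and *silence* otherwise. An attempt delivers $Z^{er}_t=X_t$ with probability $1-p_e(X^0_t)$. In all other cases $Z^{er}_t=\phi$. The adversary observes $Y_t$, and then all three players choose their actions $U^1_t,U^2_t,U^a_t$.

**Encryption:** Each local state space is the set of bit strings of some length. Fix a channel $Q$ with binary input, finite output and rational probabilities. If a message is delivered, $Y_t$ is obtained by passing its bits independently through $Q$. Otherwise $Y_t=\phi$. Let $h$ be the conditional entropy of a fair input bit given the output of $Q$. Perfect encryption corresponds to $h=1$, and no secrecy to $h=0$.

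**Information structure:** The adversary knows

$$C_t=(X^0_{1:t},U^a_{1:t-1},M_{1:t-1},Y_{1:t-1}),\qquad C_{t^+}=(C_t,M_t,Y_t).$$

Each agent knows this, its own states and actions, and the message history $D_t=Z^{er}_{1:t-1}$ (resp. $D_{t^+}=Z^{er}_{1:t}$). All players randomize independently. This is an instance of the setting in [1, Section IV-D].

**Strategy optimization problem:** With costs $c_t,\rho\in[0,1]$, the min-max value is

$$S^u=\min_{\text{team}}\ \max_{\text{adversary}}\ \mathbb E\sum_{t=1}^T\Big[c_t(X^0_t,X_t,U^1_t,U^2_t,U^a_t)+\rho(X^0_t,X_t)\mathbf 1\{M_t\neq(0,0)\}\Big].$$

An instance lists all probabilities and costs, for every time, as rational tables. The problem $\mathrm{VALUE}(Q)$ takes an instance, a rational $v$ and an integer $1/\delta$ in unary. It asks whether $S^u\le v$ or $S^u\ge v+\delta$, given that one of these holds.

## III. Preliminary Results and the Audit Game

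We use the first reduction of [1] in the following form.

**Proposition 1** ([1, Proposition 1 and Claim 1]). *For every team strategy there is one of the form*

$$M^i_t\sim f^i_t(X^i_t,C_t,D_t),\qquad U^i_t\sim g^i_t(X^i_t,C_{t^+},D_{t^+})\tag{1}$$

*that has the same cost against every strategy of the adversary.*

A *last-message strategy* uses only the latest delivered message in place of $D$ in (1). Proposition 2 of [1] asserts that some such strategy is optimal. This already fails with two time steps.

**Example 1.** Take perfect encryption, $T=2$ and $p_e=\rho=0$. Let $X^2_1,X^2_2$ be independent fair bits, and let the other states be constant. At time 2 each player picks one of four sites. The total cost is 0 if $U^1_2=U^2_2\ne U^a_2$, and 1 otherwise. Sharing both bits and using them to name a site costs $1/4$.

Now fix a last-message strategy and condition on $C_{2^+}$. The last message takes at most two values $x$, with probabilities $\lambda_x$. Given $x$, the agents' actions are independent, with laws $p^1_x,p^2_x$. Put

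$$s_x=\sum_u p^1_x(u)p^2_x(u),\qquad s=\sum_x\lambda_xs_x,\qquad z=\max_u\sum_x\lambda_xp^1_x(u)p^2_x(u).$$

Since $\sum_u\sqrt{p^1_x(u)p^2_x(u)}\le1$, we have $s_x^2\le\max_u p^1_x(u)p^2_x(u)$. Hence $s^2\le\sum_x\lambda_xs_x^2\le2z$. Against a best response, the team succeeds with probability $s-z\le s-s^2/2\le1/2$. Its cost is therefore at least $1/2$.

**Remark 1.** The argument in [1, Appendix III] replaces the agents by a coordinator and applies a result on two-player games. Such a coordinator may draw its prescription at random without the adversary seeing it. Agents who randomize independently cannot imitate this draw, except by using their messages as a key.

### A. Tape Systems

A *tape system* consists of a 3-CNF formula on $L$ variables and designated substrings $e,q_1,a_1,\dots,q_k,a_k$ of an assignment $w\in\{0,1\}^L$. Satisfying assignments are called *valid tapes*. The *seed* $e$ has $r$ bits. On valid tapes, each *question* $q_j$ must equal a fixed function $\chi_j(e)$. The $a_j$ are the *answers*.

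- The system is *solvable* if there are functions $\psi_1,\dots,\psi_k$ such that every $e$ is the seed of a valid tape $w(e)$ with $a_j=\psi_j(q_j)$ for all $j$.
- It is *$\omega$-sound* if, for all $i\neq j$ and all functions $\psi_i,\psi_j$, at most $\omega2^r$ seeds occur on valid tapes with $a_i=\psi_i(q_i)$ and $a_j=\psi_j(q_j)$.

### B. The Audit Game

Fix a tape system, an integer $n$ and a rational $\varepsilon\in[2^{-r},1)$. Let $R$ be the maximum of the number of clauses and the lengths of the strings $(q_j,a_j,e)$. Let $\ell=\lceil\log(R/\varepsilon)\rceil$, and let $\mathbb F$ be the smallest prime field with $|\mathbb F|\ge2^\ell LR/\varepsilon$. For $\alpha\in\mathbb F$, define the fingerprint $F_\alpha(w)=\sum_{i=1}^L w_i\alpha^i$. With $\beta=R/(R+1)$, the set of *stakes* is

$$\mathcal B=\{0\}\cup\{\beta^i: i\in\mathbb Z_{\ge0},\ \beta^i\ge2^{-r}/\varepsilon\}.$$

Agent 1 has a single local state, and both agents have binary actions. The global state holds a clock, an index $J$ and the latest bet. All other registers belong to agent 2's state.

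The game begins with a *key phase* of $n$ steps, in which $p_e=\rho=c_t=0$. Agent 2's state is then a fresh fair bit $K_t$ padded with zeros. After this phase $p_e=1$. Unless stated otherwise, $\rho=1$ and $c_t=0$ from then on.

The key phase is followed by pass 0. Next, $J$ is drawn uniformly from $\{1,\dots,k\}$. Then come rounds $s=1,\dots,R$, each consisting of pass $s$, a bet and a window.

1. *Pass $s$* ($L$ steps). Each agent writes a string, one action per step. A step costs 1 if the two actions differ. Let $w_s$ be agent 2's string. On entering the pass, its state draws a fresh uniform $\alpha_s\in\mathbb F$, and it accumulates $F_{\alpha_s}(w_s)$. For $s\ge1$, the state raises a permanent *flag* if $F_{\alpha_{s-1}}(w_s)\ne F_{\alpha_{s-1}}(w_{s-1})$, or if $w_s$ violates clause $s$. It also records the $s$-th bit $b_s$ of $(q_J,a_J,e)$ as written on $w_s$. If there is no such bit, $b_s=0$.

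2. *Bet* (one step). The adversary chooses $(\beta_0,\beta_1)\in\mathcal B^2$ with $\beta_0+\beta_1\le1$. If $b_s$ belongs to $q_J$ or to $e$, a *score* register, initially 1, is then multiplied by $\beta_{b_s}$. A score below $2^{-r}/\varepsilon$ is replaced by 0. The adversary's actions at other steps have no effect.

3. *Window* ($\ell$ steps). At each step agent 2's state holds a fresh fair coin. If $b_s=1$, then $\rho=0$, and the step costs 1 unless agent 1's action equals the coin.

A final step costs 1 if the flag is raised or the score is nonzero.

Agent 2's state needs four field elements, a stake and $O(1)$ bits, and $|\mathcal B|=O(rR)$. For fixed $\varepsilon$, the instance can therefore be written down in time polynomial in $n$ and the size of the tape system.

The windows force the team to reveal $b_s$, because agent 2 can convey its coins only through attempts. Let $\hat b_s=1$ if window $s$ contains an attempt, and $\hat b_s=0$ otherwise.

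**Lemma 1.** *Under any strategies, the probability that the total cost is zero and that $w_s\ne w_{s-1}$ or $\hat b_s\ne b_s$ for some $s$ is at most $2\varepsilon$.*

*Proof.* See Appendix I. ∎

**Lemma 2.** *Let the tape system be solvable. Suppose that, when every key bit is sent, some function $e$ of $(K_{1:n},Y_{1:n})$ has the following property: $(e,Y_{1:n})$ is within total variation distance $\varepsilon'$ of a pair in which $e$ is uniform and independent of $Y_{1:n}$. Then $S^u\le\varepsilon+\varepsilon'$.*

*Proof.* See Appendix II. ∎

For lower bounds, the adversary plays a fixed action until its first bet. Write $C=C_{n+1}$. A *summary* for a team strategy is a function $\Sigma$ of agent 1's information at the start of time $n+1$, such that agent 1 later uses that information only through $(C,\Sigma)$. For strategies of the form (1), $D_{n+1}$ is a summary.

Let $\mu$ be a distribution on valid tapes. For $w$ in its support, define

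$$\sigma_j(w)=\mu(q_j)\,\mu(e\mid q_j,a_j)=\frac{\mu(e,a_j)}{\mu(a_j\mid q_j)}.\tag{2}$$

The second equality holds because $e$ determines $q_j$. Put $\Theta=3/\varepsilon$, and say that $w$ *survives* $j$ if $\sigma_j(w)<\Theta2^{-r}$. Let $\operatorname{surv}(N)$ be the supremum, over $\mu$ supported on at most $N$ valid tapes, of the probability that $w\sim\mu$ survives an independent uniform index. If no tape is valid, set $\operatorname{surv}(N)=0$.

**Lemma 3.** *Let $\Sigma$ be a summary for a team strategy. For each value $c$ of $C$, let $\mathcal T(c)$ be a set of size at most $\varepsilon N$. Then the worst-case cost of the strategy is at least*

$$1-3\varepsilon-\mathbb P(\Sigma\notin\mathcal T(C))-\operatorname{surv}(N).$$

*Proof.* See Appendix II. ∎

The next lemma is the step in which a short key isolates the provers.

**Lemma 4.** *If the tape system is $\omega$-sound, then*

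$$\operatorname{surv}(N)\le\varepsilon+\frac1k+14k^2\varepsilon^{-5}(N2^{-r})^2\,\omega.$$

*Proof.* Call $w$ *heavy* if $\mu(w)\ge\varepsilon/N$. The other tapes have total mass at most $\varepsilon$. If a heavy tape survives $j$, then (2) and $\mu(e,a_j)\ge\mu(w)$ give

$$\mu(e,a_j)<\Theta2^{-r},\qquad \mu(a_j\mid q_j)>\theta:=\frac{\varepsilon2^r}{N\Theta}.\tag{3}$$

Fix $i\ne j$. Let $\mathcal A$ be the set of triples $(e,a_i,a_j)$ on heavy tapes that survive both indices. By the first inequality in (3), these tapes have mass at most $|\mathcal A|\Theta2^{-r}$.

Choose random functions $\psi_i,\psi_j$ by drawing their values independently from $\mu(a_i\mid q_i)$ and $\mu(a_j\mid q_j)$, with arbitrary values at questions of mass zero. By the second inequality in (3), each triple in $\mathcal A$ agrees with both functions with probability at least $\theta^2$. Distinct agreeing triples have distinct seeds, so soundness gives $|\mathcal A|\theta^2\le\omega2^r$.

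The heavy tapes that survive both $i$ and $j$ thus have mass at most

$$\Theta\omega/\theta^2=27\varepsilon^{-5}(N2^{-r})^2\omega.$$

There are fewer than $k^2/2$ pairs, and every remaining heavy tape survives at most one index. ∎

Finally, the key phase yields $nh\pm O(\sqrt n)$ secret bits, and selective transmission cannot yield more. Let $\Delta=2\sqrt{n/\varepsilon}+\log(1/\varepsilon)$.

**Lemma 5.** *(i) If $r\le nh-\Delta$, a function $e$ as in Lemma 2 exists with $\varepsilon'=2\varepsilon$.*

*(ii) For every team strategy there are sets $\mathcal T(c)$ of size at most $\varepsilon2^{nh+\Delta}$ such that $\mathbb P(D_{n+1}\notin\mathcal T(C))\le\varepsilon$.*

*Proof.* See Appendix III. ∎

## IV. Complexity Characterization of the Min-max Value

**Theorem 1.** *Fix a channel $Q$.*

*(a) If $h>0$, then $\mathrm{VALUE}(Q)$ is NEXP-complete.*

*(b) If $h=0$, then $\mathrm{VALUE}(Q)$ is PSPACE-complete.*

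*(c) For every $h$, the restriction of $\mathrm{VALUE}(Q)$ to instances with $p_e\equiv0$ is PSPACE-complete.*

*In each case, for every fixed $\varepsilon\in(0,1/2)$, hardness holds for distinguishing $S^u\le\varepsilon$ from $S^u\ge1-\varepsilon$. It holds even when all costs lie in $\{0,1\}$, the agents' actions are binary, and agent 1 has a single local state.*

The proof occupies the next three subsections.

### A. Lower Bound with Encryption and Erasures

We use two published results. Every language in NEXP has a two-prover one-round proof system with a polynomial-time verifier, perfect completeness and soundness $1/2$ [19]. If such a game has value at most $1/2$ and answers of total length $s_0\ge1$, its $\kappa$-fold parallel repetition has value at most $2^{-c_0\kappa/s_0}$, where $c_0>0$ is an absolute constant [20].

Fix an input to such a proof system, and let the verifier use $r_0\ge1$ random bits. Let $k$ be a large constant and $\varepsilon=1/k$. For each pair $i<j$ in $\{1,\dots,k\}$, take an independent copy of the $\kappa$-fold repeated game, with $i$ and $j$ as its two provers.

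The seed $e$ lists the random bits of all copies, so $r=\binom k2\kappa r_0$. The strings $q_j$ and $a_j$ list the $k-1$ questions and answers of prover $j$. A polynomial-size circuit checks that the questions are those determined by $e$ and that every copy accepts. Adding its gate values to the tape turns this check into a 3-CNF formula.

For a yes-input, this tape system is solvable. For a no-input, it is $\omega$-sound with $\omega=2^{-c_0\kappa/s_0}$. Indeed, once the random bits of all copies except $(i,j)$ are fixed, any $\psi_i,\psi_j$ define prover strategies for that copy.

Choose $n$ such that

$$r\le nh-\Delta\le r+2.\tag{4}$$

The quantity $nh-\Delta$ starts negative, grows linearly, and has increments at most 1. Hence some $n=O(r)$ places it in $[r+\frac12,r+\frac32]$, and a search with numerical accuracy $1/4$ finds a solution of (4). For $N=2^{nh+\Delta}$ we get $N2^{-r}\le2^{2\Delta+2}$. Therefore

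$$(N2^{-r})^2\omega\le2^{O(\sqrt{\kappa r_0})-c_0\kappa/s_0},$$

where the implied constant depends only on $k$ and $Q$. Take $\kappa$ to be a sufficiently large constant multiple of $r_0s_0^2$. Then the last term in Lemma 4 is at most $\varepsilon$, and the audit game has polynomial size.

For a yes-input, Lemmas 2 and 5(i) give $S^u\le3\varepsilon$. For a no-input, Proposition 1 lets us take $\Sigma=D_{n+1}$, and Lemmas 3, 4 and 5(ii) give $S^u\ge1-7\varepsilon$. Since $k$ is arbitrary, this proves the hardness in (a).

### B. Lower Bound without Secrecy or without Erasures

We adapt the hidden-clause construction of [4]. Every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness $1/2$ [21]. Write its acceptance test as a 3-CNF formula with $R$ clauses in the coins, the prover's bits and the gate values.

Set $\rho\equiv1$ and $p_e\equiv0$, and give the adversary one action. In one *block*, agent 2's state draws a uniform clause. The variables are then assigned in protocol order, with the gate values last. Coins come from the global state. Every other variable is played by both agents, at cost 1 if they disagree. Agent 2's state records whether its clause is satisfied, and the block ends with cost 1 if it is not.

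For a yes-input, the team can achieve cost zero. For a no-input, condition on the past and consider the assignment that agent 1 and the coins produce under silence. It is independent of the hidden clause, and it violates some clause with probability at least $1/2$. So the block has zero cost with probability at most $1-1/(2R)$. With $\lceil2R/\varepsilon\rceil$ blocks we get $S^u\ge1-\varepsilon$. This proves the hardness in (b) and (c).

### C. Upper Bounds

By Proposition 1, a strategy assigns to each pair $(C,D)$ a *prescription*, which maps each agent's state to a distribution over its decisions. A play contains $4T$ team decisions and costs at most $2T$. Rounding all distributions to a suitable inverse-polynomial grid therefore raises the value by at most $\delta/4$. From now on all prescriptions lie on this grid.

Such a strategy has exponential size. We can guess it and compute a best response by backward induction on the adversary's histories. This proves membership in NEXP and completes (a).

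Fix a public history $c$, and hold the global states and the adversary's actions at their values in $c$. For each message history $d$, let $\pi_d(x)$ be the joint probability of $X_t=x$, of $d$, and of the $M$ and $Y$ entries of $c$. The *population* $\Pi$ is the multiset of nonzero vectors $\pi_d$, and $\|\Pi\|$ is its total mass. The dynamic program of [1], in unnormalized form, is $V_{T+1}=0$ and

$$
\begin{aligned}
V_t(x^0,\Pi)&=\min_\gamma\Big[\bar\rho+\sum_{m,y}V_{t^+}(x^0,\Pi^{\gamma,m,y})\Big],\\
V_{t^+}(x^0,\Pi)&=\min_\lambda\max_{u^a}\Big[\bar c_t+\sum_{x'}P^0_t(x'\mid x^0,u^a)\,V_{t+1}(x',\Pi^\lambda)\Big].
\end{aligned}\tag{5}
$$

Here $\gamma$ and $\lambda$ assign a communication or control prescription to each member. The terms $\bar\rho,\bar c_t$ are the resulting stage costs integrated against $\Pi$, and $\Pi^{\gamma,m,y},\Pi^\lambda$ are the updated populations. To justify (5), note that without the minima it is the adversary's backward induction. The minima can be taken node by node, because different public subtrees use separate prescriptions and the recursion is monotone.

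If $h=0$, then $C$ determines $D$, so every population has at most one member. All numbers in (5) have a common denominator with polynomially many bits. Depth-first evaluation uses polynomial space, which completes (b).

If $h>0$, populations can be exponentially large. The next lemma completes (c).

**Lemma 6.** *If $p_e\equiv0$, the value given by (5) can be computed within $\delta/4$ in polynomial space.*

*Proof.* See Appendix IV. ∎

**Remark 2.** If the agents are given unlimited secret shared randomness, the problem lies in EXP. By Proposition 1, their strategies are then equivalent to mixtures of deterministic strategies of the form (1). These are the mixed strategies of a coordinator who observes $(C,D)$ and picks deterministic prescriptions. The resulting two-player zero-sum game has perfect recall and exponential size, and such games are solvable in time polynomial in their size [22]. So the hardness in (a) requires a key that is present but limited, unless EXP = NEXP.

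### D. Limits of Private Information Reduction

Say that agent 1 *retains $b$ bits* if the team's strategy has a summary with at most $2^b$ values. The public history is not counted, and agent 2 is unrestricted.

**Theorem 2.** *Assume perfect encryption and fix a rational $\varepsilon\in(0,1/5)$. For every $n\ge3\log(1/\varepsilon)+3$ there is an instance of size polynomial in $n$ with the following properties.*

1. *Messages can be delivered only at times $1,\dots,n$, and each carries one random bit.*
2. *Some strategy in which agent 1 retains $n$ bits has worst-case cost at most $\varepsilon$.*
3. *Every strategy in which agent 1 retains $n-3\log(1/\varepsilon)-2$ bits has worst-case cost at least $1-4\varepsilon$. This includes all last-message strategies.*

*Proof.* Use the audit game with $L=r=n$, $k=1$, no clauses, and empty $q_1,a_1$. The strategy in the proof of Lemma 2, with $e=K_{1:n}$, gives the second property.

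For the third, apply Lemma 3 with $\mathcal T(c)$ equal to the range of the summary and $N=\varepsilon^22^n/4$. Here $\sigma_1(w)=\mu(w)$, so $\operatorname{surv}(N)\le N\Theta2^{-n}<\varepsilon$. A last-message strategy retains one bit. ∎

Choosing $r$ large and $n$ by (4) shows in the same way that last-message strategies fail for every $Q$ with $h>0$. They cost at least $1-4\varepsilon$, while $S^u\le3\varepsilon$.

## V. Conclusions

We classified the complexity of approximating the min-max value in the game of [1] for every fixed bitwise leakage channel. Secrecy and erasures together raise it from PSPACE to NEXP, and almost the entire message history may be needed. The NEXP lower bound uses growing alphabets, additive error in the total cost, and periods of complete erasure. We leave open the case in which the erasure probability is positive but bounded away from one.

## Appendix I: Proof of Lemma 1

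Fix $J$ and the private randomization of agent 1 and the adversary. After the key phase no message is delivered, and the global state does not depend on the agents' states or actions. So agent 2 can influence agent 1 only through the decisions $M^2_t$.

Fix $s\ge1$, and condition on the play before $\alpha_{s-1}$ is drawn. From then until the end of pass $s$ there is at most one window, and a zero-cost play is silent outside it. Hence agent 1's pair of strings in passes $s-1$ and $s$ belongs to a list of at most $2^\ell$ pairs, and this list does not depend on $\alpha_{s-1}$.

In a zero-cost play this pair equals $(w_{s-1},w_s)$, and its two fingerprints at $\alpha_{s-1}$ agree. Distinct strings have equal fingerprints at no more than $L$ points. Thus

$$\mathbb P(\text{zero cost},\ w_s\ne w_{s-1})\le2^\ell L/|\mathbb F|\le\varepsilon/R.$$

Next, condition on the play before window $s$. If $b_s=0$, any attempt costs 1. If $b_s=1$ and the window is silent, agent 1 plays a fixed string, which equals the $\ell$ fresh coins with probability $2^{-\ell}$. Thus

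$$\mathbb P(\text{zero cost},\ \hat b_s\ne b_s)\le2^{-\ell}\le\varepsilon/R.$$

Summing both bounds over $s$ proves the lemma. ∎

## Appendix II: Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* The agents send every key bit, compute $e$, and write $w(e)$ in every pass. In a window with $b_s=1$, agent 2 sets $M^2_t$ equal to its coin and agent 1 plays $U^1_t=M^2_t$. There are no other attempts after the key phase. The total cost is then 1 if the final score is nonzero, and 0 otherwise.

At a loss of $\varepsilon'$, we may assume that $e$ is uniform and independent of $Y_{1:n}$. Fix $Y_{1:n}$, the index $J=j$, all window coins and the adversary's randomization. The bet in round $s$ is now a function of $b_{1:s-1}$. The product of the realized stakes therefore has the form $p(q_j)\,p'(e\mid q_j,a_j)$, where $p$ and each $p'(\cdot\mid q,a)$ have total mass at most 1. Since $a_j=\psi_j(q_j)$, the sum of this product over all seeds is at most

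$$\sum_qp(q)\sum_ep'(e\mid q,\psi_j(q))\le1.$$

So at most $\varepsilon2^r$ seeds give a product of at least $2^{-r}/\varepsilon$. ∎

*Proof of Lemma 3.* Let $W^i$ be the string that agent $i$'s control strategy produces in pass 0 when that pass is silent. Given $(C,\Sigma)$, the string $W^1$ depends only on agent 1's fresh randomization. It is therefore conditionally independent of $W^2$.

Call $w$ *likely* if $\mathbb P(W^1=w\mid C,\Sigma)\ge\varepsilon$. There are at most $1/\varepsilon$ likely strings for each value of $(C,\Sigma)$. By conditional independence,

$$\mathbb P(W^1=W^2,\ W^1\text{ is not likely})\le\varepsilon.\tag{6}$$

Let $\mathcal E$ be the event that $\Sigma\in\mathcal T(C)$ and that $W^1$ is valid and likely. Let $\mu_c$ be the law of $W^1$ given $\mathcal E$ and $C=c$. It is supported on at most $N$ valid tapes, and it does not depend on the bets.

In round $s$, the adversary computes the law under $\mu_C$ of the $s$-th bit of $(q_J,a_J,e)$, given that the earlier bits equal $\hat b_{1:s-1}$. It rounds both probabilities down to $\mathcal B$ and bets them. When this law is undefined, it bets $(0,0)$.

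Consider a zero-cost play outside the events in Lemma 1 and (6), with $\Sigma\in\mathcal T(C)$. Every pass carries $W^1$ and every clause is checked, so $\mathcal E$ holds. Every window is read correctly, so the unrounded probabilities of the scored bits multiply to $\sigma_J(W^1)$.

Suppose that this product is at least $\Theta2^{-r}$. Then so is each factor, and rounding shrinks each factor by at most $\beta$. The final score is at least $\beta^R\Theta2^{-r}\ge2^{-r}/\varepsilon$, which contradicts zero cost. Hence $W^1$ survives $J$ under $\mu_C$.

Since $J$ is independent of $(C,\Sigma,W^1)$, it follows that

$$\mathbb P(\text{zero cost})\le3\varepsilon+\mathbb P(\Sigma\notin\mathcal T(C))+\operatorname{surv}(N).$$

Every other play costs at least 1. ∎

## Appendix III: Proof of Lemma 5

If a random variable takes at most two values, the logarithm of its probability has second moment at most $2\max_{0<p\le1}p\log^2p<4$. The outputs of $Q$ on the padding zeros are independent of the key bits and do not affect their conditional entropy.

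(i) The quantity $-\log\mathbb P(K_{1:n}\mid Y_{1:n})$ is a sum of $n$ independent terms with mean $h$ and variance at most 4. Call a key *light* for $y$ if its probability given $Y_{1:n}=y$ is at most $\varepsilon2^{-r}$. Let $\varepsilon_y$ be the conditional mass of the other keys. Since $r\le nh-\Delta$, Chebyshev's inequality shows that $\varepsilon_y$ has mean at most $\varepsilon$.

For each $y$, place the light keys one at a time into the currently lightest of $2^r$ bins. The final masses differ by at most $\varepsilon2^{-r}$, so each is at least $(1-\varepsilon_y-\varepsilon)2^{-r}$. Place the other keys arbitrarily, and let $e$ be the bin containing $K_{1:n}$. Given $y$, its law is within $\varepsilon_y+\varepsilon$ of uniform. Averaging over $y$ proves (i).

(ii) Let $\mathcal H_t=(M_{1:t},Z^{er}_{1:t},Y_{1:t})$. Let $\nu_t$ be the probability of the realized $Z^{er}_t$ given $(\mathcal H_{t-1},M_t,Y_t)$. Under this conditioning $Z^{er}_t$ takes at most two values, so $\mathbb E\log^2\nu_t<4$.

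Let $\tilde Y_t$ be the output of $Q$ on the state at time $t$, whether or not that state is sent. Under silence $\nu_t=1$. After an attempt, $Y_t=\tilde Y_t$ and $Z^{er}_t$ is equivalent to $K_t$. So, conditionally on any value of $\mathcal H_{t-1}$,

$$\mathbb E[-\log\nu_t]\le H(K_t\mid\tilde Y_t,M_t)\le H(K_t\mid\tilde Y_t)=h,$$

where the equality holds because $(K_t,\tilde Y_t)$ is independent of $\mathcal H_{t-1}$.

After conditional centering, the terms $-\log\nu_t$ are martingale differences with variance at most 4. By Chebyshev's inequality,

$$\prod_{t=1}^n\nu_t\ge2^{-nh-2\sqrt{n/\varepsilon}}$$

with probability at least $1-\varepsilon$. Let $\mathcal T(c)$ consist of the message histories that satisfy this inequality when $C=c$. For fixed $c$, the product sums to at most 1 over message histories, as is seen by summing over $z^{er}_n,\dots,z^{er}_1$ in turn. Hence $|\mathcal T(c)|\le2^{nh+2\sqrt{n/\varepsilon}}=\varepsilon2^{nh+\Delta}$. ∎

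## Appendix IV: Proof of Lemma 6

Let $\operatorname{dist}(\Pi,\Pi')$ be the least total $\ell_1$ distance over matchings of the members of two populations, after padding with zero vectors. Under fixed strategies, the cost is linear in the members, with coefficients in $[0,2T]$. Matched members can be given the same strategy, so

$$|V_{t^+}(x^0,\Pi)-V_{t^+}(x^0,\Pi')|\le2T\operatorname{dist}(\Pi,\Pi').\tag{7}$$

**Rounding.** Put $\eta=\delta/(20T^2)$. Since $p_e\equiv0$, every attempt is a delivery, after which each member is supported on a single state. We then round its weight down to $\lceil\log(1/\eta)\rceil+1$ significant binary digits. This moves a population by at most $\eta$ times its mass.

All nonzero weights that can arise lie in $[2^{-\mathrm{poly}},1]$, because each update or rounding reduces the smallest nonzero entry by at most a factor $2^{\mathrm{poly}}$. So rounded members have only $B=\mathrm{poly}$ possible *types*, where a type is a pair of a state and a weight.

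**Grouping.** Start from a rounded population $\Pi$ at time $t^+$. The *stopped game* runs until the horizon or the next delivery. If that delivery occurs at time $\tau$, the game pays $V_{\tau^+}$ of the new rounded population. By (7), its value is within $2T\eta\|\Pi\|$ of $V_{t^+}(x^0,\Pi)$.

A member's *plan* lists its prescriptions at all public histories of the stopped game. We claim that, for some polynomially bounded $A$, the value rises by at most $T\eta\|\Pi\|$ if each type must be divided into at most $A$ groups, with one plan per group.

Before stopping, the adversary sees only silence. Its strategy along silent histories thus induces a law for the sequence $\xi$ of global states and its own actions up to time $T$. This law does not depend on the plans. The cost is the expectation over $\xi$ of

$$\Phi_\xi+\sum_{\tau,\ m\ne(0,0),\ y}V_{\tau^+}(x^0_\tau,\Pi_{\xi,\tau,m,y}).\tag{8}$$

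Here $\Phi_\xi$ is the cost incurred up to stopping, and $\Pi_{\xi,\tau,m,y}$ is the rounded population at the indicated delivery. The sum has at most $3T|\mathcal Y|$ terms, where $\mathcal Y$, the range of $Y_t$, has polynomial size.

Consider the quantities $\Phi_\xi/(2T)$, together with the mass of each type in each $\Pi_{\xi,\tau,m,y}$. There are $2^{\mathrm{poly}}$ of them. Each is a sum over the members of $\Pi$. A member's term depends only on its type and plan, and lies between zero and its weight.

Begin with optimal plans. For a type with at most $A$ members, keep the plans and use singleton groups. Divide a type with $N>A$ members into $A$ groups of size at most $2N/A$. Let each such group independently copy the plan of a uniformly chosen member of its type.

Each of our quantities then has its original value as its expectation. The squared ranges of its independent terms sum to at most $4\|\Pi\|^2/A$. By Hoeffding's inequality, it changes by more than $\zeta\|\Pi\|$ with probability at most $2\exp(-\zeta^2A/2)$. Set

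$$\zeta=\frac{\eta}{2(1+3T|\mathcal Y|B)}.$$

For a polynomially bounded $A$, a union bound gives an outcome in which all changes are at most $\zeta\|\Pi\|$. Each population in (8) then moves by at most $B\zeta\|\Pi\|$. By (7), expression (8) changes by at most $T\eta\|\Pi\|$ for every $\xi$. This proves the claim.

**Algorithm.** Evaluate (5) depth first, with one change. After each delivery, round the population, minimize over all divisions of its types into at most $A$ groups, and allow one prescription per group until the next delivery.

A node is described by at most $AB$ vectors and their multiplicities, which are written in binary. Plans are never stored, because prescriptions are enumerated node by node. All numbers have a common denominator with polynomially many bits, and the depth is $O(T)$. The algorithm therefore uses polynomial space.

Rounding and grouping add an error of at most $3T\eta\|\Pi\|$ in each stopped game. For every $\xi$, the populations in (8) have total mass at most $\|\Pi\|$. By backward induction, the error at a rounded population at time $t^+$ is at most $3T\eta(T-t+1)\|\Pi\|$. The initial population has one member and mass 1, so it needs no grouping. The total error is at most $2T\eta+3T^2\eta\le\delta/4$. ∎
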